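# Fixed-Rank Equivariant Multilayer Perceptrons Match Arithmetic Circuits up to Quasi-Polynomial Overhead for Matrix Groups with Finitely Generated Invariants

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant networks require every hidden feature to transform under the symmetry group, and in practice these features are tensors of low rank. Universality theorems do not say how much computation these restrictions cost. We show that for polynomial maps, in fixed dimension and for fixed input and output ranks, the cost is at most quasi-polynomial. If an equivariant map of degree $d$ has an unconstrained arithmetic circuit of size $s$, then an equivariant multilayer perceptron (EMLP) of size $(sd)^{O(\log d)}$ computes it exactly, with a tensor rank independent of $s$, $d$ and the number of inputs. This holds for every matrix group whose invariants of vectors and covectors are finitely generated, including all compact, Lorentz and symplectic groups. For every other matrix group, no fixed rank suffices at any size. We also obtain a version of Weyl's first fundamental theorem that preserves circuit size up to the same overhead.

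## 1 Introduction

A fast algorithm for a symmetric function usually breaks the symmetry along the way. It chooses coordinates and builds intermediate quantities that have no geometric meaning. An equivariant network cannot do this, because each of its layers must commute with the group.

Finzi, Welling and Wilson (2021) showed how to build such layers for any matrix group. They found that linear layers and gates cannot express even a norm, and added a bilinear layer to obtain the EMLP. This raises the question of whether the resulting model is computationally complete. If an equivariant function is cheap to compute without constraints, is it cheap for an EMLP with a fixed list of feature types?

The two obvious conversions fail. Expanding the function in generating invariants can give exponentially many monomials. Replacing each gate of a circuit by the span of its translates keeps the computation small, but produces features whose rank grows with the degree. We show how to reorganize the second computation so that these features are never formed.

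Our contributions are the following.

- For every matrix group with finitely generated invariants, in fixed dimension $n$ and with fixed input and output ranks, we prove that fixed-rank EMLPs simulate circuits for equivariant polynomials with quasi-polynomial overhead.
- Under the same assumptions, we prove an efficient first fundamental theorem. For example, a Lorentz invariant with a small circuit in the coordinates has a quasi-polynomial, division-free circuit in the Minkowski products.
- We prove that finite generation is necessary, and that for orthogonal groups the $n^2$ dependence of our rank bound is optimal for exact computation.

## 2 Related Work

Universality has been established for permutation groups (Maron et al., 2019), for compact groups through generating invariants (Yarotsky, 2022), and for rotation equivariant point cloud networks (Dym and Maron, 2021). For noncompact groups, Bogatskiy et al. (2020) and Gregory et al. (2024) express equivariant polynomials through tensors whose rank grows with the degree. Villar et al. (2021) reduce vector inputs to inner products, and Liu and Kileel (2026) compute minimal generators. Siegel et al. (2026) give approximation rates. These results do not bound the size of a fixed-rank network by the circuit size of its target. Frame averaging (Puny et al., 2022) does reuse an unconstrained model, but it is not polynomial and can be discontinuous at degenerate inputs (Dym et al., 2024).

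The closest result in complexity theory is that of Bläser and Jindal (2019): a symmetric polynomial of polynomial degree with a small circuit has a small circuit in the elementary symmetric polynomials. Their method uses the algebraic independence of these generators, which fails for invariants of many vectors. We know of no earlier subexponential bound for general reductive groups. When the group grows with the input, symmetric circuits can be exponentially larger than unconstrained ones (Dawar and Wilsenach, 2022).

Our proof borrows from several sources. The rounding of fractional cuts is modeled on vector balancing (Bárány and Grinberg, 1981). The use of a double complex and a vanishing theorem follows Hörmander (1967) and Ein and Lazarsfeld (1999), with a cellular complex in the spirit of Bayer and Sturmfels (1998). The passage from a subgroup to $\mathrm{GL}(n)$ is a quantitative form of the transfer principle (Grosshans, 1997).

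## 3 Background

**Tensor Representations.** Let $V=\mathbb R^n$ and $T_{(p,q)}=V^{\otimes p}\otimes (V^*)^{\otimes q}$, which has *rank* $p+q$. Let $\delta\in T_{(1,1)}$ be the identity. We write $\Gamma=\mathrm{GL}(n)$ and $D=n^2$. Rational $\Gamma$-modules are completely reducible. A module has rank at most $j$ if all its highest weights satisfy $\sum_i|\mu_i|\le j$, or equivalently if it is a summand of a direct sum of tensor representations of rank at most $j$. Its matrix entries then have degree at most $j$ in the entries of $g$ and $g^{-1}$.

**Equivariant MLPs.** Fix any subgroup $G\le\Gamma$. Following Finzi et al. (2021), features lie in direct sums of tensor representations, and a layer has three parts:

1. a $G$-equivariant affine map;
2. a bilinear step, which adds to features in $T_c$ weighted terms $u(v)$, for nonscalar features $v\in T_b$ and $u\in T_c\otimes T_b^*$;
3. gates $v\mapsto v\,\mathrm{sigmoid}(z)$, where $z$ is a scalar feature.

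The last map is affine. The *rank* of a network is the largest rank of a feature, and its *size* is its total number of feature coordinates.

**Arithmetic Circuits.** A circuit computes polynomials from the input coordinates and real constants by additions and multiplications. Its size counts all gates, including the inputs. It need not respect any symmetry.

**Invariants.** Weyl's polarization theorem says that, for any group, the invariants of arbitrarily many copies of modules $U_1,\dots,U_r$ are generated by polarizations of the invariants of $\dim U_i$ copies of each $U_i$ (Weyl, 1939). Together with Hilbert's finiteness theorem, it gives a number $\beta(n,j)$ such that the $\Gamma$-invariants of any number of tensors of rank at most $j$ are generated in degree at most $\beta(n,j)$. Pairing the output with a dual variable gives the same bound for module generators of the equivariant maps into such tensors.

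Let $\kappa(G)$ be the least $\kappa$ such that every $G$-invariant tensor is obtained from $\delta$ and the $G$-invariant tensors of rank at most $\kappa$ by tensor products, index permutations, contractions and linear combinations. Weyl's first fundamental theorem gives $\kappa\le2$ for the groups $\mathrm O(p,q)$ and the symplectic groups, and $\kappa\le n$ for $\mathrm{SL}(n)$.

## 4 Equivariant Networks from Circuits

Throughout, $C$ denotes a constant that depends only on $n$ and $k$ and may change between occurrences.

### 4.1 The Simulation Theorem

**Theorem 1.** *Let $G\le \mathrm{GL}(n,\mathbb R)$ have $\kappa(G)<\infty$, and let $k\ge\max(1,\kappa(G))$. Let $F$ be a $G$-equivariant polynomial map from $m$ tensors of rank at most $k$ to a tensor of rank at most $k$. Suppose that $F$ has degree at most $d$, where $d\ge2$, and a circuit of size $s$. Then $F$ is computed exactly by an EMLP with*

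$$\boxed{\ \text{rank}\le16n^2k,\qquad \text{depth}\le C\log d,\qquad \text{size}\le(sd)^{C\log d}.\ }$$

The computation can also be moved almost entirely into scalars.

**Theorem 2.** *Under the same assumptions,*
$$F=\sum_j P_j(I_1,\dots,I_N)\,c_j,$$
*where the $I_i$ are $G$-invariant polynomials of degree at most $C$, the $c_j$ are $G$-equivariant polynomial maps of degree at most $C$, and the polynomials $P_j$ together have a circuit of size $(sd)^{C\log d}$.*

The hypothesis on $G$ cannot be weakened, and the rank cannot be reduced to $o(n^2)$.

**Theorem 3.** *(a) For any $G\le\mathrm{GL}(n,\mathbb R)$, the following are equivalent:*

1. *$\kappa(G)<\infty$;*
2. *the invariant polynomials of $n$ vectors and $n$ covectors form a finitely generated algebra;*
3. *for some $K$, each of these invariants is computed by an EMLP of rank at most $K$.*

*(b) For all large $n=p+q$, some multilinear $\mathrm O(p,q)$-invariant of rank-three tensors is computed by no EMLP of rank at most $n^2/6000$.*

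By Hilbert's theorem, (a) holds whenever the Zariski closure of $G$ is reductive. It fails for the groups of Nagata (1959).

### 4.2 Special Cases

**Scalar Networks:** For vector inputs and $G=\mathrm O(p,q)$, an invariant of degree at most $C$ is a polynomial with at most $(2m)^C$ monomials in the products $\langle x_i,x_j\rangle$. By Theorem 2, an invariant of degree $d$ and circuit size $s$ therefore has a division-free circuit of size $(sd)^{C\log d}$ in these products. The same holds with symplectic products for the symplectic group and with determinants for $\mathrm{SL}(n)$.

**Approximation:** Let $G$ be compact, and let $F$ have degree $d$ and circuit size $s$ without being equivariant. Its group average lies in the span of its translates, which has dimension at most $d^C$. The average thus has a circuit of size $sd^C$, and Theorem 1 applies to it. On an invariant domain and in an invariant norm, averaging does not increase the uniform error to an equivariant target.

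## 5 Efficiently Splitting Invariant Tensors

The main tool writes an invariant tensor as a sum of terms, each consisting of two halves joined by few indices. It does so while leaving most of a given hierarchical structure intact.

Consider a finite rooted binary tree with leaf set $L$, and identify each node with its set of leaves. Each node $B$ carries two $\Gamma$-modules $N_B^+$ and $N_B^-$. The modules at the leaves have rank at most $k$, and a node with children $B',B''$ satisfies
$$N_B^\pm\subseteq N_{B'}^\pm\otimes N_{B''}^\pm .$$
We work inside $M=\bigotimes_{i\in L}N_i^+\otimes N_i^-$, whose factors we call $i^+$ and $i^-$.

For a set $Z$ of disjoint nodes, let $\mathcal Q(Z)$ be the partition obtained from $\{L\}$ by splitting every proper ancestor of a member of $Z$. Put
$$M_Z=\bigotimes_{B\in\mathcal Q(Z)}N_B^+\otimes N_B^-\subseteq M .$$
A set $A\subseteq L$ selects one factor at each leaf:
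$$S(A)=\{i^+:i\in A\}\cup\{i^-:i\notin A\}.$$
We say that $A$ *fits* $Z$ if it is a union of blocks of $\mathcal Q(Z)$. In that case $M_Z=M_{Z,A}\otimes M_{Z,L\setminus A}$, where $M_{Z,A}$ takes $N_B^+$ from the blocks inside $A$ and $N_B^-$ from the others.

**Theorem 4.** *Let $b=D(2k+1)$. Over $\mathbb C$, every $\Gamma$-invariant $t\in N_L^+\otimes N_L^-$ is a sum of contractions over $T$ of invariant tensors*
$$u\in M_{Z,A}\otimes T,\qquad v\in T^*\otimes M_{Z,L\setminus A}.$$
*In each term, $Z$ is a set of at most $D$ leaves, $A$ fits $Z$, and $T$ is a tensor representation of rank at most $b$.*

The proof is in Appendix B. The bound on $T$ will control the rank of the network. Its size is controlled by the fact that each term opens the tree along only $D$ paths.

## 6 Network Architecture

We now prove Theorems 1 and 2.

**Reduction to $\mathrm{GL}(n)$.** Let $\tau$ list bases of the $G$-invariant tensors of rank at most $k$, and let $y$ be a list of variable tensors of the same types. This list has at most $C$ coordinates. Put $f(x,\xi)=\langle\xi,F(x)\rangle$. Since $k\ge\kappa(G)$, we have $f(x,\xi)=f_0(\tau,x,\xi)$ for some $\Gamma$-invariant polynomial $f_0(y,x,\xi)$ of degree at most $d+1$ in $(x,\xi)$.

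Write $f_0$ in multihomogeneous generators of degree at most $\beta(n,k)$, and replace the generators that involve only $y$ by their values at $\tau$. At most $d+1$ generators remain in each monomial. So we may assume that $f_0$ has degree at most $Cd$.

Let $W$ be the span of the $\Gamma$-translates of $f$. The translates depend polynomially on $(g,g^{-1})$ with degree at most $k(d+1)$, so $\dim W\le d^C$. Choose an equivariant projection onto $W$ from the polynomials in $(x,\xi)$ of degree at most $d+1$, and apply it to $f_0$. The result is $\Gamma$-invariant and still equals $f$ at $y=\tau$. It is a linear combination of $d^C$ products of a monomial in $y$ with a translate of $f$.

Thus $F(x)=\tilde F(\tau,x)$ for a $\Gamma$-equivariant map $\tilde F$ of degree at most $Cd$ and circuit size $sd^C$. An EMLP for $G$ can supply $\tau$ through its biases. It therefore suffices to treat $G=\Gamma$.

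**A Tower of Modules.** By the depth reduction of Valiant et al. (1983), $F$ has a circuit of size $(sd)^{O(1)}$, built from linear combinations and binary products, in which every gate has degree at most $d$ and every path has at most $H=O(\log d)$ products.

Let $N_0$ be the polynomials of degree at most one. Let $N_h$ be spanned by $N_0$ and all translates of the gates of product depth at most $h$. The translates of one gate span a space of dimension at most $d^C$, so
$$1\in N_h\subseteq N_{h-1}N_{h-1},\qquad \dim N_h\le w:=(sd)^C. \tag{1}$$
The coordinates of $F$ lie in $N_H$. By choosing equivariant sections of the multiplication maps, we also regard $N_h$ as a submodule of $N_{h-1}\otimes N_{h-1}$.

Let $\mathcal F(h,a)$ consist of the equivariant maps into tensors of rank at most $2b$ whose coordinates lie in the space of polynomials $(N_0N_1\cdots N_h)^a$. By (1), these families increase with $a$, and
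$$\mathcal F(h,a)\subseteq\mathcal F(h-1,3a). \tag{2}$$

**Lemma 5.** *Every map in $\mathcal F(h,2a)$ is a sum of contractions, up to index permutations, of pairs of maps in $\mathcal F(h,a+2D)$. When $h=0$, the pairs can be taken in $\mathcal F(0,a)$.*

**Proof:** The claim is an inclusion of real vector spaces, so we may complexify. By complete reducibility, a map into $T_0$ lifts through multiplication to an invariant
$$t\in T_0\otimes\bigotimes_{i\le h}N_i^{\otimes 2a},$$
where $T_0$ here denotes its output representation.

Group the copies of $N_i$ into $a$ pairs. Give each pair a complete binary tree of height $i$ whose nodes of height $i'$ carry $(N_{i'},N_{i'})$. Group the factors of $T_0$ into at most $b$ pairs, adding a trivial factor if necessary, and make each pair a leaf. Join all these trees into one, assigning to each new node the full tensor products of its children's modules. The leaf modules have rank at most $k$, so Theorem 4 applies.

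In each resulting term, at most $D$ nodes of each height are split within the complete trees. Hence $M_{Z,A}$ and $M_{Z,L\setminus A}$ each consist of at most $b$ factors of $T_0$ and at most $a+2D$ copies of each $N_i$. When $h=0$ there are no such nodes to split, and the count is $a$. Multiplying out the polynomial factors turns $u$ and $v$ into maps of rank at most $b+b$ in the stated families. ∎

**Assembling the Layers.** By (2), $\mathcal F(h,12D)\subseteq\mathcal F(h-1,36D)$. Two applications of Lemma 5 reduce the exponent from $36D$ to $20D$ and then to $12D$. So two rounds of contractions and linear combinations produce $\mathcal F(h,12D)$ from $\mathcal F(h-1,12D)$. Likewise, $\lceil\log_2 12D\rceil$ rounds produce $\mathcal F(0,12D)$ from the affine maps $\mathcal F(0,1)$.

Since $F\in\mathcal F(H,12D)$, we need at most $C\log d$ rounds. At each round we store a basis of the current family for each output type, and form all contractions of all pairs. The number of tensors is at most $w^{C(H+1)}\le(sd)^{C\log d}$.

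Each round is one EMLP layer. We store every tensor $v$ as $v\otimes\delta$, so that no stored feature is a scalar. To form a contraction $\Phi(u,v)$, the affine map writes the operator $\Phi(u,\cdot)\otimes\mathrm{id}_{T_{(1,1)}}$ into one feature, $v\otimes\delta$ into a second, and zero into a third. The bilinear step adds $\Phi(u,v)\otimes\delta$ to the third. We set the gate scalars to zero, and the next affine map undoes the resulting factor $1/2$. The largest rank is at most $4b+4\le16n^2k$. This proves Theorem 1. ∎

**Moving to Scalars.** Take generators $I_i$ of the $\Gamma$-invariants and module generators $c_j$ of the equivariant maps of rank at most $2b$. They have degree at most $\beta(n,2b)$, and there are at most $(2m)^C$ of them. Represent each stored map by its coefficients with respect to the $c_j$.

The affine maps and the contractions $\Phi(c_i,c_j)$ have degree at most $C$. Their coefficients are therefore polynomials in the $I_i$ with at most $(2m)^C$ monomials. By bilinearity, each tensor operation above costs $(2m)^C$ scalar operations on coefficients. Since $m\le s$, substituting $y=\tau$ proves Theorem 2. ∎

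## 7 Discussion

In fixed dimension, the bilinear layer makes fixed-rank EMLPs as efficient as unconstrained circuits on equivariant polynomials, up to quasi-polynomial overhead. This holds for exactly those matrix groups for which a fixed rank can express all such polynomials.

The theorems assert that small networks exist. They do not bound the weights or show that training finds them, and the constant $C$ is large. The rank lower bound concerns exact computation rather than uniform approximation. For noncompact groups we make no claim about general continuous maps. We do not know whether the factor $\log d$ in the exponent can be removed.

## A Overview

Appendix B proves Theorem 4. Appendices C and D prove the two parts of Theorem 3.

## B Proof of the Splitting Theorem

We work over $\mathbb C$. For a set $S$ of factors of $M$, let $g_S$ act by $g$ on those factors and trivially on the rest. The rank across the cut $S$ is measured by the growth of $g_St$ as $g$ tends to infinity. We first decompose $t$ locally on a compactification of $\Gamma$, and then glue the local decompositions with a bounded loss in growth.

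### B.1 A Compactification

Let $\mathbb K$ be the function field of $\Gamma$, and regard $g$ as a matrix over $\mathbb K$. Take the closure of $\Gamma$ under $g\mapsto[1:g:g^{-1}]\in\mathbb P^{2D}$. For each $j$, blow up the fractional ideal generated by the $j\times j$ minors of $g$. Over every local ring $\mathcal O$ of the result,
$$g=u\,\zeta\,u',\qquad u,u'\in\mathrm{GL}_n(\mathcal O),\qquad \zeta=\mathrm{diag}(\zeta_1,\dots,\zeta_n). \tag{3}$$
Indeed, one entry of $g$ generates the ideal of all entries, so we can clear its row and column and continue inductively. The product $\zeta_1\cdots\zeta_j$ generates the $j$th ideal of minors. Each Laurent monomial $\zeta^e$ is therefore determined up to a unit.

Next blow up the ideals $(1,\zeta^e)$ for all $e\in\mathbb Z^n$ with $\|e\|_1\le2k|L|$, and resolve singularities. None of these steps changes $\Gamma$. We obtain a smooth projective variety $X\supset\Gamma$ of dimension $D$. In each of its local rings (3) holds, and for each such $e$ either $\zeta^e$ or $\zeta^{-e}$ lies in $\mathcal O$. Cover $X$ by affine open sets $U_0,\dots,U_D$, the complements of $D+1$ general very ample divisors.

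Let $E$ be the pullback of the hyperplane at infinity, and let $\Omega$ be a nonzero invariant top form on $\Gamma$. Let $\mathcal L_j\subset\mathbb K$ be the sheaf of functions $f$ such that $f\Omega$ is a section of $\omega_X(jE)$. Put $\varrho(g)^2=1+\|g\|_F^2+\|g^{-1}\|_F^2$. We use four properties.

**(L1)** $H^r(X,\mathcal L_j)=0$ for $r,j\ge1$. The divisor $E$ is nef and big, and the Kawamata–Viehweg theorem says that $\omega_X$ twisted by a nef and big divisor has no higher cohomology (Lazarsfeld, 2004, §4.3).

**(L2)** Multiplication by $1$, or by an entry of $g$ or $g^{-1}$, maps $\mathcal L_j$ into $\mathcal L_{j+1}$.

**(L3)** The global sections of $\mathcal L_j$ are the regular functions $f$ on $\Gamma$ with $\int|f|^2\varrho^{-2j}dg<\infty$, where $dg$ is Haar measure. This holds because $\varrho^{-1}$ is comparable to the modulus of a local equation of $E$, and a meromorphic top form is holomorphic exactly when it is locally square integrable.

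**(L4)** $\mathcal O_X\subseteq\mathcal L_D$. In terms of the singular values $e^{h_i}$, Haar measure has density proportional to $\prod_{i<j}\sinh^2(h_i-h_j)\le e^{2n(n-1)\|h\|_\infty}$. Since $\varrho^{-2D}\le e^{-2n^2\|h\|_\infty}$, (L3) applies to $f=1$.

### B.2 Local Rounding

Define the coherent sheaves $\Lambda_S=g_S^{-1}(M\otimes\mathcal O_X)\subset M\otimes\mathbb K$. For disjoint sets $I,J$ of factors, let $\mathcal R_{I,J}\subseteq\mathrm{End}(M)$ be the algebra spanned by the operators $a_Ia'_J$ with $a,a'\in\Gamma$.

**Lemma 6.** *For each $\alpha$ there is $\theta_\alpha\in\mathcal R_{I,J}\otimes\mathbb K$ that preserves every $\Lambda_S$ over $U_\alpha$ and has the following property. Whenever*
$$\mathbf 1_{S'}-\mathbf 1_{S''}=\mathbf 1_I-\mathbf 1_J,\qquad \mathbf 1_{S'}+\mathbf 1_{S''}=\mathbf 1_{S_0}+\mathbf 1_{S_1},$$
*we have over $U_\alpha$*
$$\theta_\alpha(\Lambda_{S_0}\cap\Lambda_{S_1})\subseteq\Lambda_{S'},\qquad(1-\theta_\alpha)(\Lambda_{S_0}\cap\Lambda_{S_1})\subseteq\Lambda_{S''}.$$

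**Proof:** First work in a local ring $\mathcal O$. Let $e_\nu$ be a basis of $M$ consisting of products of weight vectors, so that $\zeta_Se_\nu=\chi_\nu(S)e_\nu$ for Laurent monomials $\chi_\nu(S)$. Letting $u'$ act on all factors, (3) gives
$$\Lambda_S=\bigoplus_\nu\chi_\nu(S)^{-1}\mathcal O\cdot u'^{-1}e_\nu$$
for all $S$ simultaneously.

Let $\Pi$ be the coordinate projection onto those $e_\nu$ with $\chi_\nu(I)/\chi_\nu(J)\in\mathcal O$. This condition depends only on the total weights on $I$ and on $J$, so $\Pi\in\mathcal R_{I,J}$. In $\theta=u'^{-1}\Pi u'$ the action outside $I\cup J$ cancels. Hence $\theta\in\mathcal R_{I,J}\otimes\mathbb K$, and $\theta$ preserves each $\Lambda_S$.

Suppose that $c\,u'^{-1}e_\nu\in\Lambda_{S_0}\cap\Lambda_{S_1}$ and $\Pi e_\nu=e_\nu$. Then
$$\big(c\chi_\nu(S')\big)^2=c\chi_\nu(S_0)\cdot c\chi_\nu(S_1)\cdot\frac{\chi_\nu(I)}{\chi_\nu(J)}\in\mathcal O .$$
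Since $\mathcal O$ is integrally closed, $c\chi_\nu(S')\in\mathcal O$. If instead $\Pi e_\nu=0$, then $\chi_\nu(J)/\chi_\nu(I)\in\mathcal O$ by the construction of $X$, and the same argument applies to $S''$.

Now let $\mathcal H'\subseteq\mathcal R_{I,J}\otimes\mathbb K$ be the sheaf of operators that preserve every $\Lambda_S$ and map each $\Lambda_{S_0}\cap\Lambda_{S_1}$ into the corresponding $\Lambda_{S'}$. Define $\mathcal H''$ likewise with $S''$. Both sheaves are quasi-coherent, and we have shown that $1\in\mathcal H'+\mathcal H''$ at every point. As $U_\alpha$ is affine, $1\in\mathcal H'(U_\alpha)+\mathcal H''(U_\alpha)$. ∎

On an overlap, $\theta_{\alpha'}-\theta_\alpha=(1-\theta_\alpha)-(1-\theta_{\alpha'})$. This difference therefore maps $\Lambda_{S_0}\cap\Lambda_{S_1}$ into all four sheaves.

### B.3 Descending the Tree

For a partition $\mathcal P$ of $L$ into nodes, consider the cube $[0,1]^{\mathcal P}$. Its vertices are the unions of blocks. A face $\sigma$ has a set $Z(\sigma)$ of free blocks and a smallest vertex $A(\sigma)$. Write $\partial$ for the cellular boundary and $\check\delta$ for the Čech differential.

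A *ladder* on $\mathcal P$ assigns to each $0\le r\le D$ and each $\alpha_0<\dots<\alpha_r$ a cellular $r$-chain $z^r_{\alpha_0\dots\alpha_r}$ with coefficients in $M\otimes\mathbb K$, subject to three conditions:

- **(a)** The coefficients of each $z^0_\alpha$ sum to $t$, and $\check\delta z^r=\partial z^{r+1}$ for $r<D$.
- **(b)** The coefficient of $\sigma$ is a section of $\Lambda_{S(A)}$ over $U_{\alpha_0}\cap\dots\cap U_{\alpha_r}$ for every vertex $A$ of $\sigma$.
- **(c)** The coefficient of $\sigma$ lies in $M_{Z(\sigma)}\otimes\mathbb K$, and is zero unless $A(\sigma)$ fits $Z(\sigma)$.

We construct a ladder on the partition into leaves.

**The Root:** For $\mathcal P=\{L\}$ the cube is an edge $e$ with $\partial e=[L]-[\varnothing]$. Since $t$ is invariant, it lies in $\Lambda_{S_0}\cap\Lambda_{S_1}$, where $S_0$ is empty and $S_1$ contains all factors. Apply Lemma 6 with $I=S'=S(L)$ and $J=S''=S(\varnothing)$. Then
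$$z^0_\alpha=\theta_\alpha t\,[L]+(1-\theta_\alpha)t\,[\varnothing],\qquad z^1_{\alpha_0\alpha_1}=(\theta_{\alpha_1}-\theta_{\alpha_0})t\;e$$
is a ladder, with all higher terms zero.

**Splitting a Block:** Replace a block $B$ by its children $B',B''$. The edge for $B$ can be sent along either side of the resulting square, by adding $B'$ first or by adding $B''$ first. Extended by the identity in the other coordinates, these choices give chain maps $\phi'$ and $\phi''$. Sending the edge to the square, and its endpoints to zero, gives a homotopy $\eta$ with
$$\psi:=\phi'-\phi''=\partial\eta+\eta\partial .$$
Apply Lemma 6 with $I=B'^+\cup B''^-$ and $J=B'^-\cup B''^+$. Set
$$\hat z^r_{\alpha_0\dots\alpha_r}=\big(\theta_{\alpha_0}\phi'+(1-\theta_{\alpha_0})\phi''\big)z^r_{\alpha_0\dots\alpha_r}+(\theta_{\alpha_1}-\theta_{\alpha_0})\,\eta\, z^{r-1}_{\alpha_1\dots\alpha_r},$$
omitting the last term when $r=0$. In cup product notation,
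$$\hat z^r=\phi''z^r+\theta\smile\psi z^r+\check\delta\theta\smile\eta z^{r-1}.$$
The Leibniz rule gives
$$\check\delta\hat z^r-\partial\hat z^{r+1}=\check\delta\theta\smile(\psi-\eta\partial-\partial\eta)z^r=0 .$$
Since $\psi$ vanishes on vertices, (a) holds.

If $B$ is not free in a face, then $\phi'$ and $\phi''$ agree on it and $\eta$ kills it. That face keeps its vertices, free blocks and coefficient.

Suppose that $B$ is free in $\sigma$. For each vertex $A$ of $\sigma$ disjoint from $B$, use Lemma 6 with
$$S_0=S(A),\quad S_1=S(A\cup B),\quad S'=S(A\cup B'),\quad S''=S(A\cup B'').$$
Together with the remark on overlaps, this gives (b). Every face $\hat\sigma$ produced from $\sigma$ has $B'$ or $B''$ free, so $\mathcal Q(Z(\hat\sigma))$ is $\mathcal Q(Z(\sigma))$ with $B$ split. Thus $M_{Z(\hat\sigma)}$ contains $M_{Z(\sigma)}$ and is stable under $\mathcal R_{I,J}$. Also, $A(\hat\sigma)$ fits $Z(\hat\sigma)$ whenever $A(\sigma)$ fits $Z(\sigma)$. This gives (c).

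Repeating this step yields a ladder $z$ on the cube $[0,1]^L$.

### B.4 Gluing

For a face $\sigma$ of this cube, let $M^\sigma$ be the sum of the spaces $M_Z$ over all sets $Z$ of at most $D$ leaves such that every vertex of $\sigma$ fits $Z$. This space is stable under $g_{S(A)}$ for each vertex $A$ of $\sigma$. Moreover, $M^\sigma\subseteq M^{\sigma'}$ for each face $\sigma'$ of $\sigma$. For $0\le r\le D$, define
$$\mathcal A_r=\bigoplus_{\dim\sigma=r}g_{S(A(\sigma))}^{-1}\big(M^\sigma\otimes\mathcal L_{b-2kr}\big)\,\sigma .$$

Since $b-2kr\ge D$, conditions (b), (c) and (L4) show that $z^r$ is a Čech cochain of $\mathcal A_r$. By (L1), $\mathcal A_r$ has no higher cohomology.

The smallest vertices of a face and one of its facets differ in at most one leaf. The corresponding operators $g_S$ therefore differ by an operator of degree at most $2k$ in $(g,g^{-1})$. By (L2), $\partial\mathcal A_r\subseteq\mathcal A_{r-1}$.

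Set $\gamma^{D+1}=0$. The cover has $D+1$ members, so $\check\delta z^D=0$. Suppose that $r\ge1$ and that $z^r-\partial\gamma^{r+1}$ is a Čech cocycle of $\mathcal A_r$. Then it equals $\check\delta\gamma^r$ for some $(r-1)$-cochain $\gamma^r$ of $\mathcal A_r$, and
$$\check\delta(z^{r-1}-\partial\gamma^r)=\partial z^r-\partial(z^r-\partial\gamma^{r+1})=0 .$$
By descending induction, $z^0-\partial\gamma^1$ is a global section of $\mathcal A_0$. Its coefficients still sum to $t$. By (L3), we obtain regular maps $t_A:\Gamma\to M^A$ with
$$\sum_A t_A(g)=t,\qquad\int\|g_{S(A)}t_A(g)\|^2\varrho(g)^{-2b}\,dg<\infty . \tag{4}$$

### B.5 Averaging

Give each factor of $M$ a $\mathrm U(n)$-invariant Hermitian norm. Replace $t_A(g)$ by $\int_{\mathrm U(n)}t_A(ug)\,du$. By convexity, (4) still holds. The new maps are regular and invariant under a Zariski dense subgroup, so they are constants $t_A\in M^A$.

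The integrand in (4) now changes by a bounded factor when $g$ is multiplied on the left by an element of a fixed compact neighborhood of the identity. Integrability therefore implies
$$\|g_{S(A)}t_A\|=O(\varrho(g)^b).$$
The vectors with this growth form a submodule for the action $g\mapsto g_{S(A)}$. Apply $g=\mathrm{diag}(\lambda^{\operatorname{sgn}\mu_i})$ to a highest weight vector of weight $\mu$ in this submodule, and let $\lambda\to\infty$. This gives $\sum_i|\mu_i|\le b$, so the submodule has rank at most $b$.

Finally, write $t_A$ as a sum of vectors in the spaces $M_Z$ that make up $M^A$. Project each vector onto the part of rank at most $b$ for $g_{S(A)}$, and then onto the invariants of the diagonal action. These projections commute, preserve each $M_Z$, and leave the total equal to $t$. Each resulting term is an invariant of $M_{Z,A}\otimes M_{Z,L\setminus A}$ that pairs irreducible modules of rank at most $b$ with their duals. Every such irreducible is a summand of a tensor representation of rank at most $b$, which proves Theorem 4. ∎

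## C Necessary and Sufficient Conditions for a Fixed Rank

Both parts of Theorem 3 use the following observation. Suppose that an EMLP computes a polynomial $f$. Replace each sigmoid by its Taylor polynomial of order $\deg f$, centered at the argument it receives when the input is zero. The new network uses only equivariant affine and bilinear maps, has the same rank, and agrees with $f$ in all degrees up to $\deg f$.

**Sufficient:** Assume condition 2 of Theorem 3(a). An invariant tensor is a multilinear invariant of vectors and covectors. By polarization, it is a sum of products of multilinear invariants of bounded degree. So condition 1 holds, and Theorem 1 then gives condition 3.

**Necessary:** Assume condition 3. The weights and biases are $G$-invariant tensors of rank at most $2K$. Let $\tau$ list bases of these. By the observation, every invariant $f(x)$ equals $f_0(\tau,x)$ for a $\Gamma$-invariant polynomial $f_0(y,x)$. The $G$-invariants are thus a homomorphic image of an algebra that is finitely generated by Hilbert's theorem. This is condition 2. ∎

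## D Subquadratic Rank Is Not Sufficient

Let $m$ be the largest even integer at most $n^2/180$, and put $N=3m$. For large $n$, any $K\le n^2/6000$ satisfies $K\le m/30$. By the first fundamental theorem, the multilinear invariants of $m$ rank-three tensors are spanned by contractions along perfect matchings of the $N$ indices. We compare two dimensions.

**All Invariants:** Their dimension is the number of fixed-point-free involutions of $\{1,\dots,N\}$ with no increasing subsequence longer than $n$ (Rains, 1998). A longer subsequence yields $\ell=\lceil(n+1)/2\rceil$ pairwise non-nested edges of the matching. Among the matchings of $2\ell$ points, the non-nested ones are counted by the Catalan number and form a fraction $2^\ell/(\ell+1)!$. In a random matching, the expected number of such sets of edges is therefore
$$\binom{N/2}{\ell}\frac{2^\ell}{(\ell+1)!}\le\Big(\frac{e^2N}{\ell^2}\Big)^\ell\le2^{-\ell}.$$
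So the dimension is $(1-o(1))(N-1)!!$.

**Computable Invariants:** By the observation in Appendix C, a multilinear invariant computed at rank $K$ is a sum of binary trees of equivariant bilinear maps, with each input appearing once in each tree. Walking from the root toward the child with more inputs, we reach a node whose input set $S$ satisfies $m/3\le|S|\le2m/3$. The value at that node has rank at most $K$. Applying the first fundamental theorem on both sides writes the tree as a combination of matchings with at most $K$ edges leaving $S$.

We count these matchings by the standard argument for random regular graphs (Bollobás, 1988). For a fixed $S$, the probability of exactly $j$ leaving edges is at most
$$\binom{N/2}{j}\,2^{N/2}\Big/\binom{N}{3|S|}.$$
Let $\mathsf h$ denote binary entropy. Summing over $j\le m/30$ and over at most $2^m$ sets $S$ gives a probability of at most
$$(N+1)\,2^{\,m\left(\frac52+\frac32\mathsf h(1/45)-3\mathsf h(1/3)\right)}\le(N+1)\,2^{-0.02m}.$$
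The computable invariants therefore lie in a subspace of dimension $o((N-1)!!)$, which is proper for large $n$. This proves Theorem 3(b). ∎
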